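\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,makecell,adjustbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\LB}{\textsc{Local Bribery}}
\newcommand{\LDB}{\textsc{Local \$Bribery}}
\newcommand{\dm}{{\ast}}

\title{A Short Proof of the Complexity Classification of\\ Local Distance Constrained Bribery for Common Voting Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In local distance constrained bribery, a briber tries to make an alternative the unique winner while keeping every preference within a prescribed distance of the original. Dey classified the complexity of this problem under the swap, footrule, and maximum displacement distances for eight voting rules: plurality, veto, $k$-approval, Borda, maximin, Copeland$^\alpha$, simplified Bucklin, and Bucklin. We give a short proof of this classification, with the same distance bounds. One flow network yields all the algorithms. All the hardness results follow from three-dimensional matching, using at most three gadget preferences per triple. For maximin, Copeland$^\alpha$, and Bucklin, each proof covers the three distances at once.
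\end{abstract}

\section{Introduction}

A voter who accepts a bribe may still refuse to report a ranking very different from her own. Dey~\cite{Dey} modelled this by giving each voter a distance bound $\delta$ that the briber must respect, either with or without prices and a budget. His main result is the classification in Table~\ref{tbl}. It shows that a single swap per voter already makes the briber's task intractable for several common voting rules.

\begin{table}[ht]
\centering
\begin{adjustbox}{max width=\textwidth}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|c|}\hline
Voting rule & Swap & Footrule & Maximum displacement & Theorems\\\hline\hline
Plurality, veto & $^\star$P & $^\star$P & $^\star$P & \ref{thm:poly}\\\hline
\makecell{$k$-approval,\\ simplified Bucklin}
& \makecell{$^\star$P for $\delta_i=1$\\ NP-complete for $\delta=2$}
& \makecell{$^\star$P for $\delta_i\le3$\\ NP-complete for $\delta=4$}
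& \makecell{P for all $\delta$; $^\star$P for $\delta_i=1$\\ $^\star$NP-complete for $\delta_i=2$}
& \ref{thm:poly}, \ref{thm:app}\\\hline
\makecell{Bucklin, Borda,\\ maximin, Copeland$^\alpha$}
& NP-complete for $\delta=1$ & NP-complete for $\delta=2$ & NP-complete for $\delta=1$
& \ref{thm:bucklin}, \ref{thm:borda}, \ref{thm:maximin}, \ref{thm:copeland}\\\hline
\end{tabular}
\end{adjustbox}
\caption{The classification of~\cite{Dey}. Starred entries concern the problem with prices and individual bounds $\delta_i$. Hardness for $k$-approval holds for every fixed $k\ge2$.}\label{tbl}
\end{table}

\subsection{Contribution}

We prove every entry of Table~\ref{tbl}. The outside results we use are the NP-completeness of three-dimensional matching with bounded occurrences and the polynomial time solvability of minimum cost flow.

The proof in~\cite{Dey} builds three flow networks and seven reductions from a restricted satisfiability problem, and leaves the remaining cases to analogy. Much of its length goes into auxiliary preferences that set the scores, which are delicate because they too can be bribed. We use one network and three simple ways of setting scores: one for counts of top positions, one for Borda scores, and one for pairwise margins. Each gadget can then be checked in a few lines.

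We also prove the cases left to analogy. The least routine is Borda under the swap distance, where a voter may spend her only swap anywhere in her ranking. A weighted sum of the scores forces that swap into the gadget.

Apart from the table, \cite[Theorem~12]{Dey} states without proof that the Borda result extends to all score vectors with two equal positive consecutive differences in their upper half. We do not prove that statement. Corollary~\ref{cor:scr} gives the extension for a smaller class that contains Borda.

\subsection{Related Work}

Faliszewski et al.~\cite{FHH} began the complexity study of bribery, and Elkind et al.~\cite{EFS} attached prices to individual swaps. Obraztsova and Elkind~\cite{OE} studied manipulation under our three distances. Yang et al.~\cite{YSG} and Baumeister et al.~\cite{BHR} consider other models of bribery with distances. Anand and Dey~\cite{AD} combine swap distance bounds with additional manipulating voters.

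The closest work is~\cite{Dey}, and we keep several of its ideas. The triple preferences in Lemma~\ref{lem:window} are its variable gadgets for $k$-approval. The choice between two overlapping swaps, the use of two consecutive levels for Bucklin, separating dummies, and reversed pairs of preferences for Borda also appear there. Dey and Misra~\cite{DM} use three-dimensional matching for the possible winner problem with few undetermined pairs per vote, a setting in which auxiliary votes cannot be changed. Flow algorithms for bribery appear in~\cite{Fal}, and we set margins by McGarvey's construction~\cite{McG}.

Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:poly} gives the algorithm, and Section~\ref{sec:hard} gives the reductions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Voting and Voting Rules}

A \emph{preference} is a linear order on $m\ge2$ alternatives, with position $1$ at the top. A \emph{profile} is a list of $n$ preferences. Let $s_k(a)$ count the preferences that have $a$ in the top $k$ positions. The \emph{margin} $M(a,b)$ is the number of preferences with $a\succ b$ minus the number with $b\succ a$. The winners under each rule are as follows.

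\begin{itemize}
\item \textbf{Scoring rules:} Position $j$ earns $\alpha_j$ points, where $\alpha_1\ge\dots\ge\alpha_m$, and the winners maximize the total. \emph{Borda} has $\alpha_j=m-j$. Under \emph{$k$-approval} the total is $s_k(a)$. \emph{Plurality} and \emph{veto} are the cases $k=1$ and $k=m-1$.
\item \textbf{Maximin:} The winners maximize $\min_{b\ne a}M(a,b)$.
\item \textbf{Copeland$^\alpha$:} An alternative $a$ earns $1$ for each $b$ that it \emph{beats}, meaning $M(a,b)>0$, and $\alpha\in[0,1]$ for each tie. The winners maximize the total.
\item \textbf{Simplified Bucklin and Bucklin:} Let $\ell$ be least such that $s_\ell(a)>n/2$ for some $a$. All such $a$ are simplified Bucklin winners. The Bucklin winners maximize $s_\ell$.
\end{itemize}

\subsection{Distance Function}

A \emph{swap} exchanges two adjacent alternatives. The \emph{swap distance} between two preferences is the number of pairs they order differently, which is the least number of swaps turning one into the other. The \emph{displacement} of an alternative is the absolute difference of its two positions. The \emph{footrule distance} is the sum of the displacements, and the \emph{maximum displacement distance} is their maximum. We shorten the problem names of~\cite{Dey}.

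\begin{definition}[\LDB{} and \LB]
Fix a voting rule and a distance. An instance of \LDB{} consists of a profile, an alternative $c$, a budget, and a bound $\delta_i$ and price $p_i$ for each voter $i$. All numbers are non-negative integers. By paying $p_i$, the briber may replace preference $i$ with any preference within distance $\delta_i$ of it. The question is whether she can make $c$ the unique winner within the budget. \LB{} is the case where all prices are zero and all bounds equal $\delta$.
\end{definition}

Both problems lie in NP for our rules, so we only discuss hardness. As usual, membership for Copeland$^\alpha$ assumes that $\alpha$ is rational. Our hardness proof works for every $\alpha$.

The \emph{radius} of a bound $\delta$ is $\rho=\lfloor\delta/2\rfloor$ for the footrule distance and $\rho=\delta$ for the other two. A change is \emph{allowed} if it respects the bound.

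\begin{observation}\label{obs}
\begin{enumerate}
\item[(a)] Any sequence of at most $\rho$ swaps is allowed. No allowed change moves an alternative more than $\rho$ positions.
\item[(b)] For the swap and footrule distances, the upward displacements in an allowed change sum to at most $\rho$.
\item[(c)] If $\rho=1$, an allowed change consists of disjoint swaps. For the swap and footrule distances there is at most one.
\end{enumerate}
\end{observation}

\begin{proof}
The upward displacements sum to half the footrule distance, and one swap increases this sum by at most one. This gives (a) and (b). If nothing moves more than one position, the highest alternative that moves must trade places with its successor. Repeating this argument and using (b) gives (c).
\end{proof}

\section{Polynomial Time Algorithms}\label{sec:poly}

\begin{theorem}\label{thm:poly}
\LDB{} is solvable in polynomial time for
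\begin{enumerate}
\item[(i)] plurality and veto, under each of the three distances;
\item[(ii)] $k$-approval (any $k$) and simplified Bucklin, under each distance, if every radius $\rho_i$ is at most $1$;
\item[(iii)] $k$-approval (any $k$) and simplified Bucklin, under maximum displacement, if all prices are zero.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider the condition
\begin{equation}\label{eq:threshold}
s_k(c)\ge\tau>s_k(a)\qquad\text{for all }a\ne c.
\end{equation}
Under $k$-approval, $c$ wins uniquely exactly when this holds for some $\tau\in\{1,\dots,n\}$. Under simplified Bucklin, $c$ wins uniquely exactly when it holds for $\tau=\lfloor n/2\rfloor+1$ and some $k<m$. So it suffices to find the cheapest way to achieve \eqref{eq:threshold} for given $k$ and $\tau$.

We claim that a set $S$ of $k$ alternatives can become the top $k$ of voter $i$ if and only if it contains all alternatives in positions at most $k-\rho_i$ and none in positions beyond $k+\rho_i$. Necessity is Observation~\ref{obs}(a). For sufficiency, move $S$ to the front, keeping the order within $S$ and within its complement. In cases (i) and (ii), this shifts a single alternative by at most $\rho_i$ swaps. In case (iii), each member of $S$ passes at most $\rho_i$ non-members, and each non-member is passed by at most $\rho_i$ members.

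Build a network in which the source sends exactly $k$ units to each voter. For each position $j\le k+\rho_i$, join voter $i$ to her $j$th alternative by an edge of capacity $1$. This edge has lower bound $1$ if $j\le k-\rho_i$, and cost $p_i$ if $j>k$. Join $c$ to the sink with lower bound $\tau$ and capacity $n$, and join every other alternative to the sink with capacity $\tau-1$. All other costs and lower bounds are zero.

By the claim, integral flows correspond to the attainable choices of top sets that satisfy \eqref{eq:threshold}. In cases (i) and (ii), a changed top set has exactly one new member, so the cost of the flow is the price of the bribery. In case (iii) both are zero. An integral flow of minimum cost, if one exists, can be found in polynomial time~\cite{AMO}.
\end{proof}

\section{Hardness Results}\label{sec:hard}

All our reductions start from the following problem.

\begin{definition}[\textsc{Three-Dimensional Matching}]
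We are given disjoint sets $X,Y,Z$ of size $q\ge1$ and a list $T$ of triples from $X\times Y\times Z$, with each $x\in X$ in exactly three of them. The question is whether $T$ contains a \emph{perfect matching}, that is, a set of triples covering every element exactly once.
\end{definition}

The version in which every element lies in at most three triples is NP-complete~\cite[problem SP1]{GJ}. We may assume that every element lies in some triple, and then repeating triples gives the form above. Repeated triples count as distinct members of $T$, so $|T|=3q$.

A set $S\subseteq T$ is a perfect matching as soon as it covers each element of $X$ at least once and each element of $Y\cup Z$ at most once, since this forces $|S|=q$. The same holds with ``at least'' and ``at most'' exchanged.

Elements and triples will be alternatives, and $c$ is one more alternative. We write $R=X\cup Y\cup Z\cup T$. The elements of a triple $t$ are always called $x,y,z$.

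\medskip
We begin with the rules that count top positions. For $k\ge2$, let $[a_1,a_2\mid a_3,a_4]$ denote a preference with this \emph{window} in positions $k-1,\dots,k+2$. The first $k-2$ positions form the \emph{head}, which is filled with dummy alternatives unless stated otherwise. All remaining alternatives follow the window in any order. The symbol $\dm$ also denotes a dummy, and no dummy is used twice in heads or windows. With radius $2$, the top $k$ always consists of the head and two members of the window. In particular, every dummy has $s_k\le1$.

\begin{lemma}\label{lem:window}
Let $k\ge2$ and let the radius be $2$. We can build a profile $P_0$ of at most $5q$ preferences, with $c$ in no head or window, such that the briber can achieve $s_k(a)\le1$ for all $a$ if and only if a perfect matching exists. Prices are needed only for maximum displacement.
\end{lemma}

\begin{proof}
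\emph{Swap and footrule.} For each $x\in X$ with triples $t_1,t_2,t_3$, and for each $t\in T$, take respectively
\[
[\dm,t_1\mid t_2,t_3]\qquad\text{and}\qquad[t,y\mid z,\dm].
\]
Given a perfect matching, move the matched triple of each $x$ to position $k$ in the preference of $x$. Change the preference of $t$ to $[y,z\mid t,\dm]$ if $t$ is matched, and to $[t,\dm\mid y,z]$ otherwise. Each change takes at most two swaps, and $s_k\le1$ everywhere.

Conversely, suppose $s_k\le1$, and let $S$ consist of the triples that leave the top $k$ of their own preference. The preference of $x$ has one of its triples in the top $k$, so $S$ covers $X$. For $t\in S$, the dummy in its window cannot enter the top $k$. Otherwise the members of the new top $k$ would have risen by at least $3$ in total, contrary to Observation~\ref{obs}(b). Hence both $y$ and $z$ are in the top $k$, and $S$ covers each element of $Y\cup Z$ at most once.

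\emph{Maximum displacement.} Give each $t$ a twin $t'$. For each $x$ take $[\dm,t_1\mid t_2,t_3]$ and $[\dm,t'_1\mid t'_2,t'_3]$ at price $0$. For each $t$ take $[t,t'\mid y,z]$ at price $1$. The budget is $q$. Given a perfect matching, move each matched $t$ and its twin to position $k$ in the two preferences of $x$, and change the preference of $t$ to $[y,z\mid t,t']$. Then $s_k\le1$.

Conversely, suppose $s_k\le1$. The two preferences of $x$ have some $t_i$ and some $t'_j$ in the top $k$, so the preferences of $t_i$ and $t_j$ must be bribed. Every $x$ thus costs at least one unit, and the budget forces $i=j$. Both $t_i$ and $t'_i$ leave the top $k$ of their own preference, so its $y$ and $z$ enter. These triples, one for each $x$, therefore form a perfect matching.
\end{proof}

\begin{theorem}\label{thm:app}
Consider $k$-approval for any fixed $k\ge2$, or simplified Bucklin. \LB{} is NP-complete for the swap distance with $\delta=2$ and for the footrule distance with $\delta=4$. \LDB{} is NP-complete for maximum displacement with all $\delta_i=2$.
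\end{theorem}

\begin{proof}
For $k$-approval, add to $P_0$ two preferences $[\dm,\dm\mid\dm,c]$ of price $0$. The best score available to $c$ is $2$. So $c$ can win uniquely exactly when the briber can achieve $s_k\le1$ in $P_0$.

For simplified Bucklin, let $R'$ be $R$ together with the twins, if any. Put $k=|R'|+2$ and $N=|P_0|$. Add $N+1$ preferences $[\dm,\dm\mid\dm,c]$ of price $0$, of which $N-1$ have $R'$ as their head. A majority is now $N+1$. The briber can achieve $s_k(c)=N+1$, but $c$ never enters the top $k-1$. So $c$ can win uniquely exactly when all other alternatives can be held to $s_k\le N$. Again this means $s_k\le1$ in $P_0$.
\end{proof}

For radius $1$ we use shorter windows $[a_1,a_2\mid a_3]$ in positions $k-1,k,k+1$. The head then stays in the top $k-1$, and everything after the window stays outside the top $k$.

\begin{theorem}\label{thm:bucklin}
For Bucklin, \LB{} is NP-complete with $\delta=1$ for the swap and maximum displacement distances, and with $\delta=2$ for the footrule distance.
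\end{theorem}

\begin{proof}
Put $k=|R|+2$ and $h=9q+1$. For each $t\in T$ take three gadget preferences
\[
[x,t\mid\dm],\qquad[t,y\mid\dm],\qquad[\dm,t\mid z].
\]
Let $\beta$ be $2$ on $X$, $1$ on $T\cup Y$, and $0$ on $Z$. Add $h+2$ preferences $[\dm,\dm\mid c]$, placing each $r\in R$ in the heads of exactly $h-\beta(r)$ of them. There are $2h+1$ preferences in all.

The alternative $c$ never enters the top $k-1$, and its best value of $s_k$ is $h+2$. So it can win uniquely exactly when every $r\in R$ can be held to $s_{k-1}(r)\le h$ and $s_k(r)\le h+1$. Writing $\lambda_j$ for the contribution of the gadget preferences to $s_j$, this reads
\begin{equation}\label{eq:bucklin}
\lambda_{k-1}(r)\le\beta(r)\quad\text{and}\quad\lambda_k(r)\le\beta(r)+1\qquad\text{for all }r\in R.
\end{equation}

Given a perfect matching, change the preferences of $t$ to
\begin{align*}
&[t,x\mid\dm],\quad[y,t\mid\dm],\quad[\dm,z\mid t]&&\text{if $t$ is matched,}\\
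&[x,\dm\mid t],\quad[t,\dm\mid y],\quad[\dm,t\mid z]&&\text{otherwise.}
\end{align*}
Then $(\lambda_{k-1},\lambda_k)$ is $(2,3)$ on $X$, $(1,2)$ on $T$, $(1,1)$ on $Y$, and $(0,1)$ on $Z$, so \eqref{eq:bucklin} holds.

Conversely, assume \eqref{eq:bucklin}. Let $S$ consist of the triples $t$ that are swapped with $x$ in their first preference. Since $\lambda_{k-1}(x)\le2$, the set $S$ covers $X$. For $t\in S$, the bound $\lambda_{k-1}(t)\le1$ forces the swap with $y$ in the second preference. Then $\lambda_k(t)\le2$ forces the swap with $z$ in the third. So $t$ contributes to both $\lambda_{k-1}(y)$ and $\lambda_k(z)$. These are at most $1$, and hence $S$ is a perfect matching.
\end{proof}

The reductions for Borda and Copeland$^\alpha$ share a gadget. Each $t\in T$ gives three \emph{arcs} $(x,t)$, $(t,y)$, and $(t,z)$. On each arc $(a,b)$ we choose one of two moves. A \emph{transfer} takes a point from $a$ and gives it to $b$. A \emph{discard} takes a point from $b$. The \emph{quota} $\theta(r)$ is $1$ for $r\in X\cup T$ and $\deg(r)-2$ for $r\in Y\cup Z$, where $\deg(r)$ counts the triples containing $r$. From now on, $w=|R|+1=6q+1$.

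\begin{lemma}\label{lem:moves}
The moves can be chosen so that every $r\in R$ has net loss at least $\theta(r)$ if and only if a perfect matching exists.
\end{lemma}

\begin{proof}
An element $x$ meets its quota exactly when one of its arcs is a transfer. A triple $t$ meets its quota exactly when $(x,t)$ is a discard or all three of its arcs are transfers. An element $r\in Y\cup Z$ that receives $j$ transfers has net loss $\deg(r)-2j$, so it meets its quota exactly when $j\le1$.

Thus, if all quotas are met, the triples with three transfers form a perfect matching. Conversely, given a perfect matching, transfer on the arcs of the matched triples and discard on all others.
\end{proof}

\begin{theorem}\label{thm:borda}
For Borda, \LB{} is NP-complete with $\delta=1$ for the swap and maximum displacement distances, and with $\delta=2$ for the footrule distance.
\end{theorem}

\begin{proof}
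The footrule case coincides with the swap case by Observation~\ref{obs}. The alternatives are $R$, $c$, and a set $D$ of $5w$ dummies. The \emph{lead} of an alternative is its score minus the score of $c$. With each preference we specify an allowed version of it, its \emph{baseline}, from which we measure changes.

\emph{Gadget preferences.} For each arc $(a,b)$ take a preference beginning with $c\succ a\succ b\succ d$, where $d\in D$. Swapping $a,b$ is a transfer, and swapping $b,d$ is a discard. The preference continues as follows.
\begin{itemize}
\item For the swap distance, list the remaining members of $D$, then of $Y\cup Z$, then of $T$, then of $X$. The baseline is the preference itself.
\item For maximum displacement, list the members of $R\setminus\{a,b\}$, each followed by a dummy, and then the unused dummies. In the baseline, each member of $R\setminus\{a,b\}$ moves down one position.
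\end{itemize}

\emph{Auxiliary preferences.} We describe their baselines first, in pairs. Put $R\cup\{c\}$ in positions $4,8,\dots,4w$ of two rankings, in opposite orders. In one of them, shift a chosen $r\in R$ up or down one position. Fill the free positions of the two rankings with $D$, again in opposite orders.

The two positions of $r$ sum to $4w+4\pm1$. For the other members of $R\cup\{c\}$ the sum is $4w+4$, and for a dummy it is at least $5w+1>4w+4$. So the pair changes the lead of $r$ by one in the chosen direction, preserves the other leads in $R$, and lowers the leads of all dummies. Add polynomially many pairs so that, over all baselines, every $r\in R$ has lead $\theta(r)-1$.

The actual auxiliary preference is obtained from its baseline by moving $c$ down one position and, for maximum displacement only, each member of $R$ up one position. These are disjoint swaps with dummies, so the briber can restore the baseline. She cannot give any $r\in R$ a smaller lead. For maximum displacement this holds because nothing moves more than one position. For the swap distance it holds because $c$ is not adjacent to $r$, so one swap lowers the lead by at most one.

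\emph{Correctness.} Given a perfect matching, pass to the baselines and make the moves of Lemma~\ref{lem:moves}. All leads in $R$ become negative. The leads of the dummies are negative too, since $c$ is first in every gadget preference.

Conversely, suppose that $c$ wins uniquely. Then the gadget preferences lower the lead of each $r\in R$ by at least $\theta(r)$ from the baseline.

For maximum displacement, consider the preference of an arc $(a,b)$. Here $c$ cannot rise, and no member of $R\setminus\{a,b\}$ can fall below its baseline position. If $a$ and $b$ are swapped, the effect on each lead in $R$ is no better than that of a transfer. Otherwise $a$ does not fall, and the effect is no better than that of a discard. So Lemma~\ref{lem:moves} gives a perfect matching.

For the swap distance, define weights $\varphi=4$ on $X$, $2$ on $T$, $1$ on $Y\cup Z$, and $0$ on $D$. The weighted sum $\Phi$ of the leads must fall by at least
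\[
\sum_{r\in R}\varphi(r)\theta(r)=4q+2|T|+(2|T|-4q)=4|T|=\sum_{\text{arcs }(a,b)}\varphi(b).
\]
Every arc has $\varphi(a)=2\varphi(b)$, so a transfer and a discard each lower $\Phi$ by exactly $\varphi(b)$. No other swap lowers $\Phi$, because $c$ is first and the weights are non-decreasing from $d$ onwards. Hence every gadget preference makes a transfer or a discard, and Lemma~\ref{lem:moves} again gives a perfect matching.
\end{proof}

\begin{corollary}\label{cor:scr}
Fix $0<\varepsilon<1$. Theorem~\ref{thm:borda} holds for every scoring rule whose score vectors are computable in time polynomial in $m$, have polynomially bounded integer entries, and satisfy $\alpha_j-\alpha_{j+1}=1$ for all $j\le m^\varepsilon$.
\end{corollary}

\begin{proof}
Enlarge $D$ until $m^\varepsilon\ge6w$. On the first $6w$ positions the rule agrees with Borda up to an additive constant. The proof above involves later positions in only three ways. First, the leads to be adjusted must be polynomially bounded integers, which holds by assumption. Second, a swap from $d$ onwards must not lower $\Phi$, which holds for any non-increasing score vector. Third, dummies must trail $c$ in each auxiliary pair. There $c$ scores $2\alpha_1-(4w+2)$, while a dummy with a position beyond $6w$ scores at most $2\alpha_1-6w$.
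\end{proof}

For the last two rules, the next lemma lets us work with margins alone. A \emph{block} is an ordered triple $(a,b,f)$ of distinct alternatives. Its \emph{first pair} is $(a,b)$ and its \emph{second pair} is $(b,f)$.

\begin{lemma}\label{lem:margins}
Suppose we are given a set $U$, a list of at least five blocks in $U$, and antisymmetric target margins on $U$ with values in $\{\pm1,\pm3\}$. In polynomial time we can build a profile on $U$ and a set $D$ of dummies, with an odd number of preferences and these margins, such that the following hold for radius $1$ under each distance.
\begin{enumerate}
\item[(i)] Within $U$, the briber can do exactly this: choose at most one of the two pairs in each block, and lower the margin of a pair by $2$ each time it is chosen.
\item[(ii)] After any bribery, $M(u,d)\ge3$ for all $u\in U$ and $d\in D$.
\end{enumerate}
\end{lemma}

\begin{proof}
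For each block take a ranking of $U$ that begins with it. If the number of blocks is even, add an arbitrary ranking, so that all margins are odd. For any order $\sigma$ on $U\setminus\{u,v\}$, the two rankings $u\succ v\succ\sigma$ and $\operatorname{reverse}(\sigma)\succ u\succ v$ raise $M(u,v)$ by $2$ and affect no other pair~\cite{McG}. Add such rankings until the targets are reached.

In every ranking, insert a new dummy after each member of $U$, except after $a$ and $b$ in the ranking made for a block $(a,b,f)$. Append the dummies of all other rankings at the bottom. The only adjacent pairs within $U$ are now the two overlapping pairs of each block, so Observation~\ref{obs} gives (i). In all rankings but one, a given dummy lies below all of $U$ and is adjacent to no member of $U$. Hence $M(u,d)\ge n-2\ge3$ after any bribery.
\end{proof}

\begin{theorem}\label{thm:maximin}
For maximin, \LB{} is NP-complete with $\delta=1$ for the swap and maximum displacement distances, and with $\delta=2$ for the footrule distance.
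\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:margins} to $U=R\cup\{c,f\}$, where $f$ is a new alternative, with the blocks
\[
(y,t,f),\qquad(z,t,f),\qquad(t,x,f)\qquad\text{for each }t\in T.
\]
Give every first pair margin $-1$ and every second pair margin $1$. Set $M(c,f)=3$ and $M(c,r)=-1$ for all $r\in R$. Choose the other margins from $\{\pm1\}$ arbitrarily.

The score of $c$ is always $-1$, while $f$ and the dummies score at most $-3$. So $c$ wins uniquely exactly when every $r\in R$ has some margin lowered to $-3$ or less. A first pair must be chosen once to get there, and a second pair twice. The requirements are therefore as follows.
\begin{itemize}
\item For each $r\in Y\cup Z$, some pair $(r,t)$ is chosen.
\item For each $t\in T$, either $(t,x)$ is chosen or $(t,f)$ is chosen twice.
\item For each $x\in X$, the pair $(x,f)$ is chosen in at least two of its three blocks.
\end{itemize}
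Given a perfect matching, we meet them by choosing first pairs for the matched triples and second pairs for the others.

Conversely, suppose they are met, and let $S$ consist of the triples $t$ for which $(t,x)$ is chosen. By the third requirement, $S$ covers each element of $X$ at most once. If $(r,t)$ is chosen for $r\in Y\cup Z$, then $(t,f)$ is chosen at most once, so $t\in S$. Thus $S$ covers $Y\cup Z$ and is a perfect matching.
\end{proof}

\begin{theorem}\label{thm:copeland}
For Copeland$^\alpha$ with any $\alpha\in[0,1]$, \LB{} is NP-hard with $\delta=1$ for the swap and maximum displacement distances, and with $\delta=2$ for the footrule distance. For rational $\alpha$ it is NP-complete.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:margins} to $U=R\cup\{c\}\cup F$, where $F$ consists of $4w+1$ new alternatives. Each of the $9q$ arcs $(a,b)$ gives a block $(a,b,f)$, with a different $f\in F$ for each arc.

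All margins within $U$ are $\pm1$. In each block, $a$ beats $b$ and $b$ beats $f$. The other pairs within $R\cup\{c\}$ are decided arbitrarily. Arrange $F$ in a cycle, and let each member beat the next $2w$. Finally, decide the remaining pairs between $R\cup\{c\}$ and $F$ so that $c$ has $3w+1$ wins in $U$ and each $r\in R$ has $3w+\theta(r)$. This is possible because each of these alternatives needs between $2w-1$ and $4w$ wins against $F$, of which the blocks prescribe fewer than $w$.

The number of preferences is odd, so there are never ties and $\alpha$ plays no role. Every member of $U$ beats every dummy, so the dummies cannot win and only wins within $U$ matter. After any bribery, $c$ has $3w+1$ such wins and a member of $F$ has at most $2w+w$. Hence $c$ wins uniquely exactly when every $r\in R$ has net loss at least $\theta(r)$.

No pair lies in two blocks. Choosing the first pair of a block is therefore a transfer, choosing the second is a discard, and choosing neither is no better than a discard. Lemma~\ref{lem:moves} completes the proof.
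\end{proof}

\section{Conclusion and Future Direction}

We have derived all of Table~\ref{tbl} from one flow network and a few small gadgets for three-dimensional matching. A natural next step is to classify all scoring rules at radius $1$. Corollary~\ref{cor:scr} does not do this, because our auxiliary preferences need a long run of equal score differences.

\end{document}
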